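\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\vu}{\mathbf u}
\newcommand{\vC}{\mathbf C}

\title{Variable Selection for GARCH-X Models with Price Levels\\ and Other Unrestricted Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variable selection for GARCH-X models has been justified for stationary covariates but applied to price levels. We ask what it really requires of the covariates, and show that nonnegativity alone protects against false discoveries. For any GARCH$(p,q)$-X model and any adapted nonnegative covariates, a clipped quasi-likelihood ratio rule excludes all irrelevant covariates with probability $1-O(1/n)$ and selects every covariate whose accumulated information exceeds a multiple of $\log n$. Conditions are placed only on the shocks. We prove that no rule can improve on the order $\log n$. Without clipping, the worst-case null statistic has exact order $n^{2/\nu}$ under Student $t_\nu$ shocks, and the squared sandwich Wald statistic can be of order $n$. When the covariates are geometric random walks, we determine exactly what can be recovered: a relevant price can be consistently selected if and only if its drift is nonnegative and no relevant price has a larger drift.
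\end{abstract}

\section{Introduction}

The ARCH and GARCH models of \citet{Engle} and \citet{Bollerslev} explain the conditional variance of a return by its own past. The GARCH-X model adds a nonnegative combination of observed covariates, so the analyst must also decide which covariates to include.

Most of the theory for this decision concerns stationary covariates. In that setting \citet{FT} derive the limit law of the Gaussian quasi-maximum likelihood estimator (QMLE), \citet{PR} test for a covariate in the presence of boundary and unidentified parameters, and \citet{DK} study penalized model selection. The closest work without stationarity is that of \citet{HK}, who obtain limit laws in a GARCH$(1,1)$ model with a single covariate built from a possibly fractionally integrated process. Such a covariate grows at a polynomial rate.

\citet{ZS} select covariates by applying a false discovery rate procedure to Wald statistics. Their theory assumes stationarity, while the covariates in their application to the S\&P 500 are the closing prices of two stock indices and seven commodities. The usual model for a price is a geometric random walk. Two such prices can separate exponentially fast, and their increments are correlated with the shocks of the series being modeled. Can relevant covariates be recovered at all in this situation? More generally, what does selection require of the covariates? We know of no earlier answer to either question.

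Linear regression suggests that some restriction is unavoidable. The bound of \citet{LW} for adapted regressors contains the logarithm of the largest eigenvalue of the design matrix, which is of order $n$ for a price with positive drift. \citet{CQRZ} prove that, in dimension two or more, the underlying self-normalized martingale admits no nontrivial bound that is free of the scale of the regressors.

In this paper we show that GARCH-X models behave differently. Theorem~\ref{thm:main} bounds the quasi-likelihood in finite samples, over the whole parameter space and for all adapted nonnegative covariates. It needs no stationarity, compactness, identifiability or growth condition. It gives a selection rule that detects a covariate once its information reaches the order $\log n$, together with an error bound for the QMLE. Theorem~\ref{thm:lower} shows that this order is optimal among all rules. Theorem~\ref{thm:prices} settles the case of prices. The rule recovers the relevant prices with the largest drift, provided that this drift is nonnegative, and no rule that avoids false discoveries can recover any other.

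The reason for the difference is that the fitted variance is a polynomial in the parameters with nonnegative coefficients. Its terms cannot cancel, and their logarithms are linear in the logarithms of the parameters. As a result, all plausible variance paths can be described with $O(\log n)$ bits, whatever the magnitudes of the covariates. Several of the surrounding tools are borrowed. Indexing predictions by the dates at which they are corrected is the device of \citet{BPS}; see also the sequential covers of \citet{RST}. Clipping a likelihood ratio goes back to \citet{Huber}, and min--max criteria built from robust pairwise comparisons appear in \citet{AC} and \citet{BBS}. Logarithmic costs of adaptive designs are known in linear regression \citep{Lattimore}.

Section~\ref{sec:method} defines the rule and proves its guarantees. Section~\ref{sec:worst} constructs the worst-case scenarios. Section~\ref{sec:prices} treats price levels, and Section~\ref{sec:conclusion} concludes.

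\section{Test Based Variable Selection with Unrestricted Covariates}\label{sec:method}

For $t\ge1$ let
\begin{equation}\label{eq:model}
\left\{
\begin{aligned}
\varepsilon_t&=\sigma_tw_t,\qquad \sigma_t^2=\sigma_t^2(\theta_0),\\
\sigma_t^2(\theta)&=\omega+\sum_{i=1}^p\alpha_i\varepsilon_{t-i}^2+\sum_{j=1}^q\beta_j\sigma_{t-j}^2(\theta)+\sum_{k=1}^d\gamma_kX_{k,t-1}.
\end{aligned}
\right.
\end{equation}
The shocks $w_t$ and the covariates $X_t\in[0,\infty)^d$ are adapted to a filtration $(\F_t)_{t\ge0}$. The presample returns are observed and $\F_0$-measurable. The starting values $\sigma_{1-j}^2(\theta)=\iota_j$, $1\le j\le q$, are counted as parameters, so $\theta=(\omega,\alpha,\beta,\gamma,\iota)$ has dimension $D=1+p+2q+d$. (Random starting values are handled by conditioning on $\F_0$.) The parameter space $\Theta$ is any subset of $(0,\infty)\times[0,\infty)^{D-1}$ that contains $\theta_0$ and is closed under setting a coordinate $\gamma_k$ to zero. Let $\Theta_k=\{\theta\in\Theta:\gamma_k=0\}$. The set of relevant covariates is $I_0=\{k:\gamma_{0k}>0\}$.

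Nothing more is assumed of the covariates. In particular, they may depend on current and past returns in any way. We write $W_t=w_t^2$ and impose the following condition on the shocks.

\medskip
\noindent (C) For some $K\ge1$ and $a\in(0,1]$, and for all $t$,
\[
E(W_t\mid\F_{t-1})=1,\qquad E(W_t^2\mid\F_{t-1})\le K,\qquad E(W_t^{-a}\mid\F_{t-1})\le K .
\]
The last bound limits the mass of the shocks near zero, where the Gaussian quasi-likelihood is unbounded. Condition (C) holds for normal shocks and for standardized Student $t_\nu$ shocks with $\nu>4$.

Put $\ell_t(\theta)=\log\sigma_t^2(\theta)+\varepsilon_t^2/\sigma_t^2(\theta)$, and for $0<M\le\infty$ let $\chi_M(x)=\max\{-M,\min(x,M)\}$. The statistic for testing $\gamma_k=0$ is
\[
T_n(k)=\inf_{\theta\in\Theta_k}\ \sup_{\theta'\in\Theta}Q_n(\theta,\theta'),\qquad
Q_n(\theta,\theta')=\sum_{t=1}^n\chi_M\{\ell_t(\theta)-\ell_t(\theta')\}.
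\]
For $M=\infty$ this is the usual quasi-likelihood ratio. Given a threshold $z_n$, we select
\[
\hat I=\{k:T_n(k)>z_n\}.
\]
One may also follow \citet{ZS} and apply the procedure of \citet{BY}, at a level $\bar\alpha_n\to0$, to the nominal p-values $1-\Phi(T_n(k)^{1/2})$. For fixed $d$ its output lies between two sets $\hat I$ with $z_n\sim2\log(1/\bar\alpha_n)$, so it suffices to study thresholds.

We consider three settings, each with its own rate $r_n$. In the first two we put $m=\infty$.
\begin{enumerate}
\item[(i)] \emph{Clipped statistic.} Here $M_0\le M<\infty$, with $M_0$ from Lemma~\ref{lem:step}, and $r_n=MD\log n$.
\item[(ii)] \emph{Light tails.} Here $M=\infty$, $E(e^{aW_t}\mid\F_{t-1})\le K$, and $r_n=D\log n$.
\item[(iii)] \emph{Heavy tails.} Here $M=\infty$, $E(W_t^{2+a}\mid\F_{t-1})\le K$, and $r_n=(m/\log m)D\log n$, where $m\ge e$ is arbitrary.
\end{enumerate}
In this section $c$, $C$ and $n_0$ are positive constants depending only on $K$, $a$ and $q$. We assume throughout that $n\ge\max(n_0,D)$.

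We measure differences on the relative scale $\rho(x,y)=|x-y|/\max(x,y)$, with $\rho(0,0)=0$. For positive arguments $\rho(x,y)=1-e^{-|\log(x/y)|}$, so $\rho$ is a metric bounded by one. There are two natural measures of the information about covariate $k$. The first is the distance to the models that omit it:
\[
\Delta_n(k)=\inf_{\theta\in\Theta_k}H_n(\theta),\qquad H_n(\theta)=\sum_{t=1}^n\rho^2\{\sigma_t^2(\theta),\sigma_t^2\}.
\]
The second involves no minimization. Let $\G_{k,t}$ be generated by $\F_{t-1}$, $w_t$ and $(X_{j,t})_{j\ne k}$. For $t\ge2$ we have $\sigma_t^2=A_{k,t}+\gamma_{0k}X_{k,t-1}$, where $A_{k,t}>0$ is $\G_{k,t-1}$-measurable. With $X$ and $X'$ drawn independently from the law of $X_{k,t-1}$ given $\G_{k,t-1}$, define
\[
V_n(k)=\sum_{t=2}^nv_{k,t},\qquad
v_{k,t}=E\{\rho^2(A_{k,t}+\gamma_{0k}X,\ A_{k,t}+\gamma_{0k}X')\mid\G_{k,t-1}\}.
\]
Thus $V_n(k)$ adds up the squared relative changes in variance caused by news specific to covariate $k$.

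Lemma~\ref{lem:cover} replaces the parameter space by a small family of predictable sequences. Lemma~\ref{lem:step} controls the contribution of one observation, and Lemma~\ref{lem:info} relates $H_n$ to $V_n$. Theorem~\ref{thm:main} combines the three.

\begin{lemma}\label{lem:cover}
There is a fixed family of at most $n^{CD}$ sequences $(g_t)_{t\le n}$, with $g_t\ge0$ measurable with respect to $\F_{t-1}$, that has the following properties.
\begin{enumerate}
\item[a)] Each sequence comes with weights $\Gamma_{k,t}\ge0$. Outside a nonrandom set of at most $D$ dates $t\ge2$, both $\Gamma_{k,t}$ and $g_t-\Gamma_{k,t}X_{k,t-1}\ge0$ are $\G_{k,t-1}$-measurable.
\item[b)] For every outcome and every $\theta\in\Theta$, some sequence in the family satisfies
\begin{align}
\bigl|\log\{g_t/\sigma_t^2(\theta)\}\bigr|&\le n^{-2}
&&\text{whenever }\bigl|\log\{\sigma_t^2(\theta)/\sigma_t^2\}\bigr|\le3n,\label{eq:cover}\\
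\rho(\Gamma_{k,t},\gamma_{0k})&\ge\rho(\gamma_k,\gamma_{0k})-n^{-2}
&&\text{for all }t\le n\text{ and }k\in I_0.\label{eq:weight}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
Iterating \eqref{eq:model} gives, for $t\le n$,
\[
\sigma_t^2(\theta)=\sum_{\vu\in\mathcal U}c_{t,\vu}\,\theta^{\vu},\qquad\theta^{\vu}=\prod_{i=1}^D\theta_i^{u_i}.
\]
Here $\mathcal U$ consists of the exponent vectors of total degree at most $n$ in $\beta$ and total degree one in the other coordinates, so $|\mathcal U|\le D(n+1)^q$. The coefficients $c_{t,\vu}$ are nonnegative and $\F_{t-1}$-measurable. Let $\vu_k$ be the exponent of the monomial $\gamma_k$. Then $c_{t,\vu_k}=X_{k,t-1}$, and for $t\ge2$ all other coefficients are $\G_{k,t-1}$-measurable.

Put $\delta=n^{-4}$ and $[x]_\delta=\delta\lfloor x/\delta\rfloor$. A \emph{hint} is a triple $(\tau,\vu,h)$ with $1\le\tau\le n$, $\vu\in\mathcal U$ and $h\in\delta\mathbb Z\cap[-5n,5n]$. It assigns to $\vu$ the $\F_{\tau-1}$-measurable value
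\[
h-[\log(c_{\tau,\vu}/\sigma_\tau^2)]_\delta ,
\]
or the value zero if $c_{\tau,\vu}=0$. A \emph{list} is a set of hints whose exponents are linearly independent. A list contains at most $D$ hints, so there are at most $n^{CD}$ lists.

Given a list, let $\mathcal S_t$ be the span of the exponents of its hints with $\tau\le t$. Let $\phi_t$ be the linear form on $\mathcal S_t$ that takes the assigned values at these exponents. Define
\[
g_t=\sum_{\vu\in\mathcal U\cap\mathcal S_t}c_{t,\vu}\,e^{\phi_t(\vu)},
\]
and let $\Gamma_{k,t}=e^{\phi_t(\vu_k)}$ if $\vu_k\in\mathcal S_t$ and $\Gamma_{k,t}=0$ otherwise. The space $\mathcal S_t$ is nonrandom. The form $\phi_t$ is $\F_{t-1}$-measurable, and it is $\F_{t-2}$-measurable unless $t$ is the date of a hint. This proves a).

For b), fix the outcome and $\theta$. Construct $\vartheta\in(e^{\delta\mathbb Z})^D$ by rounding the logarithms of the positive coordinates of $\theta$ and replacing its zero coordinates by sufficiently small points of $e^{\delta\mathbb Z}$. Every monomial has degree at most $n+1$, and $\sigma_t^2(\theta)>0$. We can therefore arrange that
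\begin{equation}\label{eq:round}
\bigl|\log\{\sigma_t^2(\vartheta)/\sigma_t^2(\theta)\}\bigr|\le(n+2)\delta\qquad(t\le n),
\end{equation}
and that the change from $\theta$ to $\vartheta$ alters each $\rho(\gamma_k,\gamma_{0k})$, $k\in I_0$, by at most $\delta$.

Call the pair $(t,\vu)$ \emph{visible} if $e^{-4n}\le c_{t,\vu}\vartheta^{\vu}/\sigma_t^2\le e^{4n}$. Go through the visible pairs in order of increasing $t$, keeping a pair whenever its exponent lies outside the span of those already kept. Complete each kept pair $(\tau,\vu)$ to a hint by setting
\[
h=\log\vartheta^{\vu}+[\log(c_{\tau,\vu}/\sigma_\tau^2)]_\delta\in\delta\mathbb Z\cap[-5n,5n].
\]
This hint assigns exactly the value $\log\vartheta^{\vu}$. Since $\vu\mapsto\log\vartheta^{\vu}$ is linear, it agrees with $\phi_t$ on all of $\mathcal S_t$. Hence $g_t$ is a partial sum of the expansion of $\sigma_t^2(\vartheta)$ that contains every visible term.

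If $|\log\{\sigma_t^2(\theta)/\sigma_t^2\}|\le3n$, then no term exceeds $e^{4n}\sigma_t^2$, because all terms are nonnegative. The omitted terms thus total at most
\[
|\mathcal U|e^{-4n}\sigma_t^2\le(n+1)^{q+1}e^{1-n}\sigma_t^2(\vartheta).
\]
Together with \eqref{eq:round}, this gives \eqref{eq:cover}. Finally, $\Gamma_{k,t}$ is either the $\gamma_k$ coordinate of $\vartheta$ or zero. Since $\rho(0,\gamma_{0k})=1$, \eqref{eq:weight} follows.
\end{proof}

Let $f(x,W)=\log x+W/x-W$, so that $\ell_t(\theta)-\ell_t(\theta_0)=f(\sigma_t^2(\theta)/\sigma_t^2,W_t)$. For a constant $B$ to be chosen, define
\[
Y(x,W)=\min\bigl\{\chi_M(f(x,W))-\rho^2(x,1)/8,\ B\bigr\}\quad(x>0),\qquad Y(0,W)=B.
\]
Let $\tilde Y$ equal $Y$ when $W\le m$, and $\max(Y,0)$ when $W>m$. We also write $U=W+\log^+(1/W)$, and $U_t$ for its value at $W_t$.

\begin{lemma}\label{lem:step}
Assume \textup{(C)}. There is a constant $B=B(K,a)$ such that the following holds with $M_0=B+1$. In each of the settings \textup{(i)--(iii)}, with $\eta=cD\log n/r_n$,
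\[
E[\exp\{-\eta\tilde Y(x,W_t)\}\mid\F_{t-1}]\le1
\]
for every $\F_{t-1}$-measurable $x\ge0$.
\end{lemma}

\begin{proof}
The case $x=0$ is trivial. Fix $x>0$, write $\rho=\rho(x,1)$, and let $E$ denote conditional expectation. The function $f(\cdot,W)$ decreases on $(0,W]$ and increases afterwards, so
\begin{equation}\label{eq:fmin}
f(x,W)\ge\log W+1-W\ge-U.
\end{equation}
Also $Ef=\log x+1/x-1\ge\rho^2/2$, and $|f|\le G\rho(1+W)$ whenever $1/G\le x\le G$.

Choose $G\ge e^2$ with $G-\log G\ge3+K/a$, and put $B=16KG^2$. We first show that
\begin{equation}\label{eq:mean}
E\min(f,B)\ge\rho^2/4.
\end{equation}
If $1/G\le x\le G$, then $E(f-B)_+\le Ef^2/B\le\rho^2/4$, which gives \eqref{eq:mean}. If $x>G$, then $\min(f,B)\ge2-W$, whose mean is one. If $x<1/G$, then
\[
f(x,W)\ge f(1/G,W)-\log^+(1/W).
\]
For $W\ge1/G$ this holds by monotonicity. For $W<1/G$ it follows from \eqref{eq:fmin} and $f(1/G,W)\le1-W$. Since $E\log^+(1/W)\le K/a$, we obtain
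\[
E\min(f,B)\ge(G-1-\log G)-1/4-K/a\ge1 ,
\]
and \eqref{eq:mean} is proved.

As $M\ge B$, we have $\tilde Y\ge Y\ge\min(f,B)-\rho^2/8$, so $E\tilde Y\ge\rho^2/8$. Moreover,
\[
|\tilde Y|\le C\rho(1+U),\qquad \tilde Y_-\le\{1+\min(U,M)\}\mathbf 1\{W\le m\},
\]
where $\tilde Y_-=\max(-\tilde Y,0)$. The second bound comes from \eqref{eq:fmin}. The first comes from the bound on $|f|$ when $1/2\le x\le2$, and from $\rho\ge1/2$ and $-1-U\le Y\le B$ otherwise. The inequality $e^{-y}\le1-y+y^2e^{y_-}/2$ now gives
\[
Ee^{-\eta\tilde Y}\le1-\eta\rho^2/8+C\eta^2\rho^2E\{(1+U)^2e^{\eta\tilde Y_-}\}.
\]
It remains to bound the last expectation by a constant and then take $c$ small.

In (i), $\eta\le1/M$ gives $\eta\tilde Y_-\le2$, and $EU^2\le C$ by (C). In (ii), $\eta\le a/2$ bounds the integrand by $C(e^{aW}+W^{-a})$. In (iii), take $\eta\le(a/2)(\log m)/m$. Since $(\log y)/y$ decreases for $y\ge e$, we have $e^{\eta W}\le W^{a/2}$ for $e\le W\le m$. The integrand is then at most $C(W^{2+a}+W^{-a})$.
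\end{proof}

\begin{lemma}\label{lem:info}
With probability at least $1-1/n$, for all $\theta\in\Theta$ and $k\in I_0$,
\[
H_n(\theta)\ge\rho^2(\gamma_k,\gamma_{0k})V_n(k)/64-CD\log n .
\]
\end{lemma}

\begin{proof}
Consider two affine functions $h(x)=A+\gamma_{0k}x$ and $g(x)=b+\Gamma x$, where $A>0$ and $b,\Gamma\ge0$. For $x>x'\ge0$ we claim that
\begin{equation}\label{eq:twopoint}
\kappa:=\max\bigl[\rho\{g(x),h(x)\},\ \rho\{g(x'),h(x')\}\bigr]\ge\tfrac14\rho(\Gamma,\gamma_{0k})\,\rho\{h(x),h(x')\}.
\end{equation}
We may assume $\kappa\le1/2$. Then $|g-h|\le2\kappa h$ at both points, and subtraction gives $|\Gamma-\gamma_{0k}|(x-x')\le4\kappa h(x)$. The claim follows because $|\Gamma-\gamma_{0k}|\ge\gamma_{0k}\rho(\Gamma,\gamma_{0k})$ and $\gamma_{0k}(x-x')/h(x)=\rho\{h(x),h(x')\}$.

Fix $k\in I_0$ and a sequence from Lemma~\ref{lem:cover}. Let $\mathcal T$ be the set of dates $2\le t\le n$ at which part a) applies, and put $Z_t=\rho^2(g_t,\sigma_t^2)$. Square \eqref{eq:twopoint} and average over two conditionally independent draws of $X_{k,t-1}$. This gives
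\[
E(Z_t\mid\G_{k,t-1})\ge\rho^2(\Gamma_{k,t},\gamma_{0k})v_{k,t}/32\qquad(t\in\mathcal T).
\]
A random variable $Z\in[0,1]$ satisfies $Ee^{-Z}\le e^{-EZ/2}$. Since $\F_{t-2}\subseteq\G_{k,t-1}\subseteq\F_{t-1}$, successive conditioning yields
\[
E\exp\Bigl[\sum_{t\in\mathcal T}\bigl\{\rho^2(\Gamma_{k,t},\gamma_{0k})v_{k,t}/64-Z_t\bigr\}\Bigr]\le1 .
\]
By Markov's inequality and a union bound, with probability at least $1-1/n$ the sum is at most $CD\log n$ for all sequences and all $k\in I_0$.

Given $\theta$, take the sequence provided by Lemma~\ref{lem:cover}b). At every date,
\[
\rho\{\sigma_t^2(\theta),\sigma_t^2\}\ge\rho(g_t,\sigma_t^2)-n^{-2}.
\]
Indeed, either \eqref{eq:cover} applies or the left side is at least $1-e^{-3n}$. Now use \eqref{eq:weight}, and note that the omitted dates contribute at most $D$ to $V_n(k)$.
\end{proof}

\begin{theorem}\label{thm:main}
Assume \textup{(C)} and one of the settings \textup{(i)--(iii)}. There are constants $C$ and $C_1$, depending only on $K$, $a$ and $q$, such that the following statements hold together with probability at least $1-C/n-P(\max_{t\le n}W_t>m)$.
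\begin{enumerate}
\item[a)] For all $\theta\in\Theta$, $\ Q_n(\theta,\theta_0)\ge H_n(\theta)/8-Cr_n$.
\item[b)] If $z_n\ge C_1r_n$, then
\[
\bigl\{k\in I_0:\max\{\Delta_n(k),V_n(k)\}>2^{10}z_n\bigr\}\subseteq\hat I\subseteq I_0 .
\]
\item[c)] In settings \textup{(ii)} and \textup{(iii)}, every $\hat\theta\in\Theta$ with $\sum_t\ell_t(\hat\theta)\le\sum_t\ell_t(\theta_0)$, and in particular every QMLE, satisfies
\[
H_n(\hat\theta)\le C_1r_n,\qquad\rho^2(\hat\gamma_k,\gamma_{0k})V_n(k)\le C_1r_n\quad(k\in I_0).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:step}, $\exp\{-\eta\sum_t\tilde Y(g_t/\sigma_t^2,W_t)\}$ has mean at most one for each sequence of Lemma~\ref{lem:cover}. Also $P(\max_tU_t>n)\le C/n$, because $EU_t^2\le C$. Hence, with the stated probability, we have $\max_tU_t\le n$ and $\max_tW_t\le m$, the conclusion of Lemma~\ref{lem:info} holds, and
\begin{equation}\label{eq:union}
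\sum_{t=1}^nY(g_t/\sigma_t^2,W_t)\ge-Cr_n\qquad\text{for every sequence in the family.}
\end{equation}
We work on this event.

Write $y=W_t/x$. Then
\[
f(x,W_t)=y-\log y+\log W_t-W_t\ge y/2-n,\qquad \frac{\partial f}{\partial\log x}=1-y .
\]
Wherever $f\le B+1$, this derivative is at most $Cn$ in absolute value. Wherever $f\ge B+1$, we have $Y=B$. Thus $Y(x,W_t)$ is a $Cn$-Lipschitz function of $\log x$.

If $\log x>3n$, then $f\ge2n$. If $\log x<-3n$, then $y\ge e^{2n}$ and $f\ge e^{2n}/2-n$. In both cases $Y(x,W_t)$ takes its largest value $B$. Given $\theta$, the sequence provided by Lemma~\ref{lem:cover}b) therefore satisfies
\[
Y(\sigma_t^2(\theta)/\sigma_t^2,W_t)\ge Y(g_t/\sigma_t^2,W_t)-C/n\qquad\text{for every }t\le n.
\]
The sum of the left sides is at most $Q_n(\theta,\theta_0)-H_n(\theta)/8$, so \eqref{eq:union} proves a).

If $k\notin I_0$, then $\theta_0\in\Theta_k$. Since $Q_n$ is antisymmetric, a) gives $T_n(k)\le\sup_{\theta'}Q_n(\theta_0,\theta')\le Cr_n$. If $k\in I_0$, taking $\theta'=\theta_0$ gives $T_n(k)\ge\Delta_n(k)/8-Cr_n$. Lemma~\ref{lem:info} gives $\Delta_n(k)\ge V_n(k)/64-CD\log n$, and $r_n\ge D\log n$. For $C_1$ large enough, it follows that
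\[
T_n(k)\ge\max\{\Delta_n(k),V_n(k)\}/512-C_1r_n .
\]
This proves b). Part c) follows from a) and Lemma~\ref{lem:info}, since $Q_n(\hat\theta,\theta_0)\le0$.
\end{proof}

For fixed $D$, the choices $M=\log\log n$ and $z_n=\log n\,(\log\log n)^2$ eventually satisfy the requirements of setting (i), without knowledge of $K$ or $a$. The rule is then consistent whenever $\max\{\Delta_n(k),V_n(k)\}/z_n\to\infty$ in probability for all $k\in I_0$. In a stationary ergodic model with its natural filtration, $V_n(k)$ grows linearly for $k\in I_0$ unless $X_{k,t}$ is determined by $\G_{k,t}$. Deterministic covariates, such as trends and dummies, are covered through $\Delta_n(k)$.

\section{Worst-Case Scenarios}\label{sec:worst}

In this section $d=1$. The shocks have a common law, which is standard normal or standardized Student $t_\nu$ with $\nu>4$, and $w_t$ is independent of $\F_{t-1}$. From now on all initial values are nonrandom, and constants may depend on the fixed features of the model. When $\sum_j\beta_{0j}<1$, define $\psi_i\ge0$ by
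\[
\sum_{i\ge0}\psi_iz^i=\Bigl(1-\sum_{j=1}^q\beta_{0j}z^j\Bigr)^{-1}.
\]
These coefficients decay geometrically. For given data and $\beta=\beta_0$, increasing $\gamma_k$ by one unit increases $\sigma_t^2(\theta)$ by $\sum_{i<t}\psi_iX_{k,t-1-i}$.

The first scenario shows that the order $\log n$ in Theorem~\ref{thm:main} cannot be improved. This holds even for a rule that knows the shock distribution and all parameters other than $\gamma$.

\begin{theorem}\label{thm:lower}
Fix $\theta_0$ with $\gamma_0=0$ and $\sum_i\alpha_{0i}+\sum_j\beta_{0j}<1$. For every $\epsilon>0$ there is $c>0$ such that the following holds for all large $n$. Suppose that, under $\theta_0$, a rule selects the covariate with probability at most $\epsilon$ for every adapted nonnegative covariate process. Then there are a covariate process and a value $\gamma>0$ for which, with the other parameters unchanged,
\[
P\{V_n(1)\ge c\log n\}\ge1-\epsilon,\qquad P(\text{the rule selects the covariate})\le2\epsilon .
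\]
\end{theorem}

\begin{proof}
We construct an irrelevant covariate whose joint law with the returns imitates a mixture of alternatives.

Let $N=\lfloor\sqrt n\rfloor$ and $L=\lfloor c_1\log n\rfloor$, with $c_1>0$ small. For $j\le N$, block $j$ consists of the dates $(j-1)N<t\le jN$. Let $\zeta_t$ be independent Bernoulli$(1/2)$ variables, independent of the shocks. Put $\bar X_t=n^j\zeta_t$ on the first $L$ dates of block $j$, and $\bar X_t=0$ at all other dates. Alternative $j$ has
\[
X_t^{(j)}=\bar X_t\mathbf 1\{t\le jN\},\qquad\gamma=bn^{-j},\qquad\text{where } b=\frac{\omega_0}{2\sum_i\psi_i}.
\]

Generate the returns under $\theta_0$, so that they do not depend on the covariate. Evaluated on $(\varepsilon,X^{(j)})$, the variance of alternative $j$ is $(1+u_t)\sigma_t^2$, where $0\le u_t\le(\gamma/\omega_0)\sum_{i<t}\psi_iX^{(j)}_{t-1-i}$. Replacing each $\zeta_s$ by one gives nonrandom bounds $u_t\le\bar u_t\le1/2$. For large $n$ these satisfy
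\[
\bar u_t\le1/n\ \text{ outside block }j,\qquad\sum_{t\in\text{block }j}\bar u_t\le L .
\]
Before the block, the first bound holds because $\gamma X_t^{(j)}\le b/n$. After the block, it holds because all nonzero covariate values lie at lags $i\ge N-L$.

Let $R(u,\cdot)$ be the likelihood ratio of $\sqrt{1+u}\,w_1$ with respect to $w_1$. For $0\le u\le1/2$,
\[
ER(u,w_1)=1,\qquad ER(u,w_1)^2\le1+Cu^2.
\]
Indeed, the second moment is $(1-u^2)^{-1/2}$ for normal shocks, and $\partial_u\log R$ is bounded for Student shocks.

The likelihood ratio of alternative $j$ to the null with the same covariate is $\Lambda_j^*=\prod_{t\le n}R(u_t,w_t)$. Let $\Lambda_j$ be the product over block $j$ alone. The products before and after this block have conditional mean one and conditional variance $O(1/n)$. Hence $E|\Lambda_j^*-\Lambda_j|=O(n^{-1/2})$, uniformly in $j$. The variables $\Lambda_j-1$ are martingale differences, and $E\Lambda_j^2\le e^{CL}\le n^{1/4}$ when $c_1$ is small. Their average $\bar\Lambda-1$ therefore tends to zero in mean square.

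Let $\upsilon$ be uniform on $(0,1)$, $\F_0$-measurable, and independent of $(w,\zeta)$. Define
\[
J=\min\Bigl\{j\le N:\sum_{i\le j}\Lambda_i\ge N\upsilon\Bigr\},\qquad X_t=\bar X_t\mathbf 1\{t\le JN\},
\]
with $\min\emptyset=\infty$. This covariate is adapted, because $\{J\ge j\}\in\F_{(j-1)N}$. The probabilities $p_j=P(J=j\mid w,\zeta)$ satisfy
\[
p_j\le\Lambda_j/N,\qquad\sum_{j\le N}(\Lambda_j/N-p_j)=(\bar\Lambda-1)_+ .
\]
Let $\varphi_j\in[0,1]$ be the decision of the rule on $(\varepsilon,X^{(j)})$. Applying the hypothesis to the covariate $X$ gives
\[
\epsilon\ge E\sum_{j\le N}p_j\varphi_j\ge\frac1N\sum_{j\le N}E(\Lambda_j^*\varphi_j)-o(1),
\]
where the error does not depend on the rule. Since $E(\Lambda_j^*\varphi_j)$ is the selection probability under alternative $j$, this probability is at most $2\epsilon$ for some $j$.

Under that alternative $\gamma X_t^{(j)}\le b$, so $E\sigma_t^2\le C$ uniformly in $t$, $j$ and $n$. When $t-1$ is among the first $L$ dates of block $j$,
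\[
v_{1,t}=\frac{b^2}{2(A_{1,t}+b)^2}\ge\frac{b^2}{2(\sigma_t^2+b)^2}.
\]
By Markov's inequality, the average of $\sigma_t^2$ over these dates is at most $C/\epsilon$ with probability at least $1-\epsilon$. On that event Jensen's inequality gives $V_n(1)\ge c\log n$.
\end{proof}

Now consider the usual quasi-likelihood ratio under Student shocks. Taking $m$ to be a large multiple of $n^{2/\nu}$ in setting (iii) shows that $T_n(k)=O_P(n^{2/\nu})$ for $k\notin I_0$, uniformly over the covariate processes. The next result shows that this order is attained, and that the Wald statistic can be larger still.

The Wald statistic of \citet{FT} and \citet{ZS} is $t_n=\sqrt n\,\hat\gamma/\hat\Sigma_{\gamma\gamma}^{1/2}$, where $\hat\Sigma=\hat{\mathbf J}^{-1}\hat{\mathbf I}\hat{\mathbf J}^{-1}$. Here $\hat{\mathbf J}=n^{-1}\sum_t\hat D_t\hat D_t^T$ and $\hat{\mathbf I}=n^{-1}\sum_t(\hat w_t^4-1)\hat D_t\hat D_t^T$, with $\hat D_t$ the gradient of $\log\sigma_t^2(\theta)$ at the QMLE and $\hat w_t$ the standardized residual.

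\begin{proposition}\label{prop:fail}
Let $p=q=0$, $\Theta=(0,\infty)\times[0,\infty)$ and $\theta_0=(1,0)$.
\begin{enumerate}
\item[a)] Let the shocks be Student $t_\nu$ and let $M=\infty$. For every $\epsilon>0$ there is $c>0$ such that, for all large $n$, some adapted covariate gives $P\{T_n(1)\ge cn^{2/\nu}\}\ge1-\epsilon$.
\item[b)] If $X_0=1$ and $X_t=0$ for $t\ge1$, then $t_n^2/n\to(W_1-1)_+^2/(EW_1^2-1)$ almost surely.
\end{enumerate}
\end{proposition}

\begin{proof}
a) Let $\tau$ be the first date with $W_\tau>4cn^{2/\nu}$. Since $P(W_1>x)$ is of order $x^{-\nu/2}$, we have $P(\tau\le n)\ge1-\epsilon/2$ for small $c$ and large $n$. Take $X_t=2^t\mathbf 1\{t<\tau\}$, a price that grows until it collapses at a large shock.

On $\{\tau\le n\}$, the parameter $\theta=(1,2^{1-\tau})$ gives variance $1+2^{t-\tau}$ for $t\le\tau$ and variance one afterwards. Thus $Q_n(\theta,\theta_0)\le2-W_\tau/2$. With $\bar W=n^{-1}\sum_tW_t$, we also have
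\[
\inf_{\theta\in\Theta_1}Q_n(\theta,\theta_0)=-n(\bar W-1-\log\bar W)=O_P(1).
\]
Hence $T_n(1)\ge W_\tau/2-O_P(1)$ on this event.

b) Let $\tilde W$ be the average of $W_2,\dots,W_n$. If $W_1\le\tilde W$, then $\hat\gamma=0$. Otherwise $\hat\omega=\tilde W$, $\hat\omega+\hat\gamma=W_1$ and $\hat w_1^2=1$. In the coordinates $(\omega,\omega+\gamma)$, both $\hat{\mathbf J}$ and $\hat{\mathbf I}$ are diagonal, and the second diagonal entry of $\hat{\mathbf I}$ is zero. Therefore
\[
\hat\Sigma_{\gamma\gamma}=\frac{n\tilde W^2}{(n-1)^2}\sum_{t=2}^n(\hat w_t^4-1)\longrightarrow EW_1^2-1,
\]
while $\hat\gamma\to W_1-1$.
\end{proof}

Part b) is an instance of the familiar failure of sandwich variances at points of high leverage \citep{CJ}. It shows that the Wald rule cannot be protected against arbitrary covariates even by a level $e^{-cn}$.

\section{Price Levels as Covariates}\label{sec:prices}

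Suppose now that the covariates are geometric random walks,
\[
\log X_{k,t}=\log X_{k,t-1}+\mu_k+\xi_{k,t},\qquad X_{k,0}>0,\qquad k=1,\dots,d.
\]
The vectors $(w_t,\xi_{1,t},\dots,\xi_{d,t})$ are independent and identically distributed and generate the filtration. Their law is centered multivariate normal, or centered multivariate Student with $\nu>4$. It has a nonsingular covariance matrix and $Ew_t^2=1$. Thus the prices may be correlated with each other and with the shocks.

We keep the stability condition of \citet{ZS}: $\sum_j\beta_{0j}<1$, and the top Lyapunov exponent $\lambda$ of the GARCH recursion is negative (see Appendix~\ref{app}). Define
\[
\mu^*=\max\bigl(\{0\}\cup\{\mu_k:k\in I_0\}\bigr),\qquad I^*=\{k\in I_0:\mu_k=\mu^*\}.
\]

\begin{theorem}\label{thm:prices}
Under the assumptions of this section, the following statements hold.
\begin{enumerate}
\item[a)] If $k\in I^*$, then for every $\epsilon>0$ there is $c>0$ with $\liminf_nP\{V_n(k)\ge cn\}\ge1-\epsilon$.
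\item[b)] Let $k\in I_0\setminus I^*$, and let $\theta'$ be $\theta_0$ with $\gamma_k$ set to zero. The law of the infinite sequence $(\varepsilon_t,X_t)_{t\ge1}$ under $\theta_0$ is absolutely continuous with respect to its law under $\theta'$. Consequently, any rule whose probability of selecting $k$ tends to zero under $\theta'$ has the same property under $\theta_0$.
\item[c)] In any of the settings \textup{(i)--(iii)}, if $r_n=o(z_n)$, $z_n=o(n)$ and $P(\max_{t\le n}W_t>m)\to0$, then
\[
\lim_{n\to\infty}P(\hat I=I^*)=1 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Treat the intercept as a constant price $X_{0,t}=1$ with $\mu_0=0$, and let $\mathcal J=\{j\in I_0\cup\{0\}:\mu_j=\mu^*\}$.

a) Extend the innovations and the prices to negative dates. Put $h_t=\omega_0+\sum_{j\in I_0}\gamma_{0j}X_{j,t-1}$. If $\mu_j<\mu^*$, then $\sup_{t\ge0}X_{j,t}/X_{k,t}<\infty$ almost surely by the strong law of large numbers. Hence $h_t\le\Xi\sum_{j\in\mathcal J}X_{j,t-1}$ for all $t\ge1$, with $\Xi$ almost surely finite. By \eqref{eq:lyap} in the appendix,
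\begin{equation}\label{eq:leader}
\sigma_t^2\le C\,\Xi\,G_t\max_{j\in\mathcal J}X_{j,t-1},\qquad
G_t=\sum_{j\in\mathcal J}\sum_{i\ge0}\|\vC_{t-1}\cdots\vC_{t-i}\|\frac{X_{j,t-1-i}}{X_{j,t-1}} .
\end{equation}
The sequence $G_t$ is stationary. It is finite almost surely, since the terms of each inner series have exponential rate $\lambda-\mu^*<0$.

Say that $k$ \emph{leads} at date $t$ if it attains the maximum in \eqref{eq:leader}. If $\mathcal J=\{k\}$, it always leads. Otherwise $(\log X_{k,t}-\log X_{j,t})_{j\in\mathcal J\setminus\{k\}}$ is a random walk whose increments are centered and have nonsingular covariance. By Donsker's theorem, the fraction of dates up to $n$ at which $k$ leads converges in law to the time that a nondegenerate Brownian motion spends in the positive orthant during $[0,1]$. Here we use that the motion spends zero time on the boundary of the orthant.

This occupation time is positive almost surely. Indeed, the motion lies in the open orthant at time $1/i$ with a positive probability that does not depend on $i$. It therefore does so for infinitely many $i$ with positive probability, and hence with probability one by Blumenthal's zero--one law. Continuity of the paths gives the claim.

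The expected fraction of dates with $G_t>x$ is $P(G_1>x)$, which tends to zero as $x\to\infty$. Combine this with Markov's inequality, the preceding limit and \eqref{eq:leader}. For small $c>0$ and large $n$, with probability at least $1-\epsilon$, the share
\[
s_t=\gamma_{0k}X_{k,t-1}/\sigma_t^2
\]
is at least $c$ at no fewer than $cn$ dates $2\le t\le n$.

It remains to pass from the shares to $V_n(k)$. Given the other innovations at the same date, $\xi_{k,t-1}$ is normal with fixed variance, or Student with scale bounded away from zero. Its conditional density is therefore bounded by a constant. For the two draws in the definition of $v_{k,t}$, it follows that $P\{\rho(X,X')\ge c'\mid X,\G_{k,t-1}\}\ge1/2$ for some constant $c'>0$. Moreover,
\[
\rho(A_{k,t}+\gamma_{0k}X,\ A_{k,t}+\gamma_{0k}X')\ge\rho(X,X')\frac{\gamma_{0k}X}{A_{k,t}+\gamma_{0k}X}.
\]
Thus $v_{k,t}\ge(c'^2/2)E(s_t^2\mid\G_{k,t-1})$. The variables $s_t^2-E(s_t^2\mid\G_{k,t-1})$ are bounded martingale differences, so their sum is $O_P(\sqrt n)$. This proves a).

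b) As functions of the observations,
\[
u_t:=\frac{\sigma_t^2(\theta_0)}{\sigma_t^2(\theta')}-1=\frac{\gamma_{0k}\sum_{i<t}\psi_iX_{k,t-1-i}}{\sigma_t^2(\theta')} .
\]
Take any $j\in\mathcal J$. Since $j\ne k$, the denominator is at least $cX_{j,t-1}=\exp\{\mu^*t+o(t)\}$ almost surely. Because $\mu^*\ge0$ and the $\psi_i$ decay geometrically, we can choose $\mu'\in(\mu_k,\mu^*)$ with $\sum_i\psi_ie^{-\mu'i}<\infty$. Almost surely $X_{k,t}=O(e^{\mu't})$, so the numerator is also $O(e^{\mu't})$. Hence $\sum_tu_t^2<\infty$ almost surely.

Given the past, the observation $(\varepsilon_t,\xi_t)$ has the law of $(\sigma w_1,\xi_1)$, where $\sigma$ is $\sigma_t(\theta_0)$ under one parameter and $\sigma_t(\theta')$ under the other. This family has positive smooth densities and a finite, constant Fisher information for $\log\sigma$. The squared Hellinger distance between the two conditional laws is therefore at most $C\log^2(1+u_t)\le Cu_t^2$. The criterion in Appendix~\ref{app} gives absolute continuity. Events whose probabilities tend to zero under $\theta'$ then have probabilities tending to zero under $\theta_0$.

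c) Theorem~\ref{thm:main} and a) give $P(I^*\subseteq\hat I\subseteq I_0)\to1$. Let $k\in I_0\setminus I^*$. Theorem~\ref{thm:main}, applied under $\theta'$, shows that the probability of selecting $k$ tends to zero under $\theta'$. By b), it also tends to zero under $\theta_0$.
\end{proof}

A rule that avoids false discoveries can therefore recover $I_0$ if and only if all relevant prices have the same nonnegative drift. The drifts of the irrelevant prices play no role. The usual quasi-likelihood ratio suffices, with $\log n\ll z_n\ll n$ for normal shocks and $n^{2/\nu}\ll z_n\ll n$ for Student shocks. The obstruction in b) resembles the loss of information about the intercept of an explosive GARCH model \citep{JR,FZ}, although here the GARCH recursion is stable.

\citet{ZS} select the NASDAQ and crude oil prices. If both are relevant, then under the present model both can be consistently selected only when their drifts coincide. This is an asymptotic statement and does not refute their finding: when the drifts are close, the finite amount of information about the slower price may still be large.

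\section{Conclusion}\label{sec:conclusion}

Nonnegativity is the only property of the covariates needed to prevent false discoveries in a GARCH-X model. The cost of this generality is that a relevant covariate must accumulate information of order $\log n$, and no rule can reduce that order. For price levels, what can be recovered is determined by the drifts of the relevant prices.

The results have three limitations. Condition (C) bounds a conditional fourth moment and a negative moment of the shocks, which the stationary theory does not require in this form. The constants establish rates and are too large to serve as practical critical values. Finally, the selection statistic is defined through global optima, and we have not studied its computation.

\appendix
\section{Cited Results}\label{app}

\emph{The stability condition.} Add zero coefficients if necessary so that $p,q\ge1$. The state vector $\mathbf Z_t=(\sigma_t^2,\dots,\sigma_{t-q+1}^2,\varepsilon_{t-1}^2,\dots,\varepsilon_{t-p+1}^2)^T$ satisfies
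\[
\mathbf Z_{t+1}=\vC_t\mathbf Z_t+(h_{t+1},0,\dots,0)^T,\qquad h_t=\omega_0+\sum_{k=1}^d\gamma_{0k}X_{k,t-1},
\]
where the matrix $\vC_t$ is an affine function of $W_t$. For a two-sided sequence of independent and identically distributed shocks, the top Lyapunov exponent $\lambda\in[-\infty,\infty)$ is the almost sure limit of $i^{-1}\log\|\vC_{t-1}\cdots\vC_{t-i}\|$ as $i\to\infty$ \citep{BP}. Since $\mathbf Z_1$ is nonrandom and $h_1>0$, iteration gives
\begin{equation}\label{eq:lyap}
\sigma_t^2\le C\sum_{i=0}^{t-1}\|\vC_{t-1}\cdots\vC_{t-i}\|\,h_{t-i},
\end{equation}
where the empty product is the identity.

\emph{The Kabanov--Liptser--Shiryaev criterion} \citep[Chapter VII, \S6]{Shiryaev}. Let $P$ and $P'$ be laws of a sequence of random vectors whose conditional densities given the past, $p_t$ and $p_t'$, are positive. Then $P$ is absolutely continuous with respect to $P'$ if and only if $\sum_t\int(\sqrt{p_t}-\sqrt{p_t'})^2<\infty$ holds $P$-almost surely.

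\end{document}
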